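# THE COMPUTATIONAL PRICE OF LABEL SHARING WITH MINED EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a sufficient explanation map is supplied, one call to weighted ERM learns a graph classifier from $O(d/\epsilon^2)$ labels, where $d$ is the VC dimension across explanation classes. In applications the map is often mined from data, or it preserves the best decision without preserving the label probability. We determine what these two relaxations cost. Let $d$ be the size of the largest set shattered by both the hypotheses and the rules based on candidate explanations. With unrestricted computation, $\tilde O(d/\epsilon^2)$ labels still suffice. With polynomially many calls to exact fitting and mining oracles, the worst-case label complexity is $\Theta(d/\epsilon^3)$. A gate trained on random labels attains this bound. Under either relaxation, beating it by more than a constant factor takes $e^{\Omega(d)}$ calls. Assuming indistinguishability obfuscation and injective pseudorandom generators, the lower bound also holds for polynomial-time learners that receive the code of the oracles. With $r-1$ explanation families the efficient rate from $m$ labels is $(d/m)^{1/(r+1)}$, up to universal constants, while the unrestricted rate remains $\tilde O(\sqrt{d/m})$.

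## 1 INTRODUCTION

A chemist with few assay results usually has two tools. One fits a flexible graph classifier. The other searches for substructures that explain the labels. Each can overfit badly, but they may do so in different ways, and together they can need far fewer labels than either alone. If both tools are computationally efficient, can their combined statistical benefit be obtained efficiently?

The answer is known to be yes in one case. *Label Sharing through Sufficient Graph Explanations* (Anonymous, 2027) fixes a map $T$ with $I(Y;G\mid T(G))\le\kappa$. Its pooled ERM makes one weighted fitting call and comes within $3\sqrt{\kappa/2}+\epsilon$ of the best hypothesis from $O(d/\epsilon^2)$ labels. For mined maps, that paper pays a description length and fits the candidates separately. It treats maps that preserve only the Bayes decision under additional margin and realizability assumptions. Its experiments with mined maps use a gate between shared labels and a trained network, with no guarantee that the gate selects the right graphs.

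We show that the answer changes once the map is mined or preserves only the decision. Table 1 gives the resulting label complexities.

*Table 1: Worst-case labels for excess risk $\epsilon$ at constant confidence and large $d$. The first row is from Anonymous (2027).*

| Explanation | Unrestricted learner | Efficient learner |
|---|---|---|
| Supplied and sufficient | $\Theta(d/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| Supplied and decision-sufficient | $\tilde\Theta(d/\epsilon^2)$ | $\Theta(d/\epsilon^3)$ |
| Mined from a family containing a sufficient map | $\tilde\Theta(d/\epsilon^2)$ | $\Theta(d/\epsilon^3)$ |
| Mined from $r-1$ such families | $\tilde\Theta(d/\epsilon^2)$ | $d\cdot\Theta(1/\epsilon)^{r+1}$ |

There are three difficulties. Every class involved may have infinite VC dimension, so an efficient learner must find out, graph by graph, which class can be trusted. A lower bound must defeat every reweighting and relabeling of the sample, including pooling, while keeping $d$ small. Finally, an oracle bound leaves open that a learner could benefit from reading the fitting program.

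Our three contributions address these in turn.

- A gate computed without real labels gives excess risk $O((d/m)^{1/(r+1)})$ in polynomial time. It allows arbitrary families of maps and pays only for the decisions they lose.
- No learner making subexponentially many calls achieves a better rate. This holds even with an exactly sufficient binary explanation, a Bayes classifier in the class, and uniform label noise. For $r=2$ it also holds for one supplied, decision-sufficient map.
- Under cryptographic assumptions, the same bound holds when the learner receives polynomial-size circuits for exact fitting and mining.

## 2 EXPLANATION FAMILIES AND FITTING ORACLES

Let $(G,Y)\sim P$ take values in $\mathcal X\times\{-1,1\}$, and put $\mu(x)=\mathbb E[Y\mid G=x]$. A score $q:\mathcal X\to[-1,1]$ predicts a random label with mean $q(G)$. Its risk and the Bayes risk are

$$R(q)=\tfrac12\big(1-\mathbb E[\mu q]\big),\qquad R^*=\tfrac12\big(1-\mathbb E|\mu|\big).$$

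For a nonempty binary class $\mathcal H$, write $R^*_{\mathcal H}=\inf_{h\in\mathcal H}R(h)$. All maps and learning rules are assumed measurable. The letters $c,C$ denote positive universal constants.

**Key rules.** A family $\mathcal T$ of explanation maps defines the class $\mathcal S_{\mathcal T}$ of all rules $\phi\circ T$, where $T\in\mathcal T$ and $\phi$ assigns a label to each key. Its decision cost is

$$\Gamma_{\mathcal T}=\inf_{s\in\mathcal S_{\mathcal T}}R(s)-R^*\le\inf_{T\in\mathcal T}\sqrt{I(Y;G\mid T(G))/2}.$$

The inequality follows from $\Gamma_{\{T\}}\le\frac12\mathbb E|\mu-\mathbb E[\mu\mid T]|$ and Pinsker's inequality. A map is *sufficient* if $I(Y;G\mid T(G))=0$ and *decision-sufficient* if $\Gamma_{\{T\}}=0$. A supplied map is the case $\mathcal T=\{T\}$.

**Dimension and target.** We allow $r-1\ge1$ families, such as those produced by ring, path, and subtree miners. Set $\mathcal C_1=\mathcal H$ and $\mathcal C_j=\mathcal S_{\mathcal T_j}$ for $2\le j\le r$. Let $d\ge1$ bound the size of every set shattered by all $r$ classes. This is the mutual VC dimension of Hu & Peale (2023). For one supplied map it is the across-class dimension $\mathrm{VC}_T(\mathcal H)$. The target risk is

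$$R^\circ=R^*_{\mathcal H}+\sum_{j=2}^r\Gamma_{\mathcal T_j}=R^*+\sum_{j=1}^r\Big(\inf_{h\in\mathcal C_j}R(h)-R^*\Big).\tag{1}$$

It equals $R^*_{\mathcal H}$ when each family contains a decision-sufficient map. Our upper bounds use only the last expression and hold for arbitrary nonempty binary classes $\mathcal C_j$.

**Oracles.** A call specifies $j$, finitely many graphs, and rational weights $w_x$. It returns a maximizer of $\sum_xw_xh(x)$ over $h\in\mathcal C_j$. For $j=1$ this is weighted ERM. For $j\ge2$ it mines the map whose weighted majority votes fit best.

A learner receives $m$ independent examples and a test graph, makes adaptive calls, and outputs a label. We count all calls made in training and in that prediction. Its score $\hat q$ is its mean output given the sample and the test graph.

## 3 LEARNING WITHOUT A SUPPLIED SUFFICIENT MAP

### 3.1 Unrestricted Computation

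We first establish the statistical baseline.

**Proposition 3.1** (Unrestricted rate)**.** *For $m\ge3d$, there is a learner making $r(em/d)^{O(d)}$ calls such that, for every $P$ and with probability at least $1-\delta$,*

$$R(\hat q)\le R^\circ+C\sqrt{\frac{d\log(em/d)+\log(2/\delta)}{m}}.$$

This is optimal up to the logarithm. On a set of $d$ graphs shattered by every class, each distribution has $R^\circ=R^*$, and the classical $\Omega(\sqrt{d/m})$ bound applies (Devroye et al., 1996, Chapter 14).

### 3.2 A Gate Trained on Random Labels

A *gate* on graphs $x_1,\dots,x_n$ assigns to each $i$ a probability vector $(\theta_{i1},\dots,\theta_{ir})$. It defines the gated predictions

$$F_\theta=\Big\{\Big(\sum_j\theta_{ij}h_j(x_i)\Big)_{i\le n}:h_j\in\mathcal C_j\Big\}.$$

Fitting over $F_\theta$ takes one call per class. For independent uniform signs $\sigma_i$, the capacity of $F_\theta$ to fit noise is

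$$\rho(\theta)=\sum_{j=1}^r\mathbb E_\sigma\max_{h\in\mathcal C_j}\sum_{i=1}^n\sigma_i\theta_{ij}h(x_i).\tag{2}$$

This function is convex, and fitting random labels gives a stochastic subgradient. The learner minimizes it on the training graphs together with the test graph. It then predicts by comparing the best gated fits under the two possible test labels, with the averaging specified in Appendix A.1.

**Theorem 3.2** (Efficient rate)**.** *The gated learner runs in oracle polynomial time, makes $O(r^2m^2)$ calls, and does not need to know $d$. For every $P$, with probability at least $1-\delta$,*

$$R(\hat q)\le R^\circ+C\Big(\frac dm\Big)^{1/(r+1)}+C\sqrt{\frac{\log(2/\delta)}m}.\tag{3}$$

**Why a good gate exists.** Draw a random member of each class and try to predict its value at one graph from its values at others. The products of the $r$ prediction errors sum to at most $d$. Wherever all $r$ errors exceed $\alpha$, each class therefore behaves as if it had VC dimension $d/\alpha^{r-1}$. Every other graph can be assigned to a class with error at most $\alpha$. Balancing $\alpha$ against $\sqrt{d/(\alpha^{r-1}m)}$ gives the exponent in (3). Appendix A contains the proofs.

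## 4 THE GATE IS OPTIMAL AMONG EFFICIENT LEARNERS

### 4.1 An Exponential Lower Bound on Oracle Calls

**Theorem 4.1** (Labels or calls)**.** *Let $r\ge2$, $0<\epsilon\le1/128$, and $d\ge Cr^2\log(1/\epsilon)$. Suppose a learner uses at most*

$$d\,(c/\epsilon)^{r+1}\ \text{labels}\qquad\text{and}\qquad e^{cd/r}\ \text{calls}.$$

*In each setting below there is an instance of dimension at most $d$, with exact oracles, a known uniform graph distribution, and $R^\circ=R^*_{\mathcal H}=R^*$, on which*

$$\mathbb ER(\hat q)\ge R^*+2\epsilon\qquad\text{and}\qquad\mathbb P\{R(\hat q)>R^*+\epsilon\}\ge1/15.$$

*(a) **Mined and sufficient.** Every family contains the same sufficient binary map. The labels are its values, flipped independently at one fixed rate.*

*(b) **Supplied and decision-sufficient.** Here $r=2$, the learner knows $T$, and $\Gamma_{\{T\}}=0$. Moreover, $I(Y;G\mid T(G))\le(32\epsilon)^2$.*

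The label bound matches Theorem 3.2, including its dependence on $r$. For fixed $r$, the exponent in the call bound matches Proposition 3.1 up to a factor $\log(1/\epsilon)$. At a fixed small accuracy, efficient learners need $d\,2^{\Omega(r)}$ labels where $O(d)$ suffice.

**Hiding the explanation.** We add a random labeling $z$ to each of $r$ explicit decoy classes. Each decoy class fits a fraction of order $\epsilon$ of any signal on the sample, but the classes do so along different directions of a grid. Their mutual dimension is therefore only about $\epsilon^{r+1}m$. A noisy label biases the posterior of $z$ at its graph by $O(\epsilon)$, so the decoys beat $z$ on any given call with overwhelming probability.

Part (b) also identifies what sufficiency buys when the map is supplied.

**Corollary 4.2** (The cost of discarded information)**.** *Let $m\ge2$ and $C\log m\le d\le m$. Consider one supplied, decision-sufficient map with $I(Y;G\mid T(G))\le\kappa$. Among learners making at most $e^{cd}$ calls, the minimax value of $\mathbb ER(\hat q)-R^*_{\mathcal H}$ is of order*

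$$\sqrt{d/m}+\min\big\{\sqrt\kappa,\ (d/m)^{1/3}\big\}.$$

By Proposition 3.1, unrestricted learners achieve $\tilde O(\sqrt{d/m})$ here for every $\kappa$. For decision-sufficient maps, the $\sqrt\kappa$ penalty of pooled ERM is thus a computational cost. The better of pooling and gating pays it optimally.

### 4.2 Access to the Code Does Not Help

An *indistinguishability obfuscator* is a randomized polynomial-time compiler that preserves the function of a circuit and makes equivalent circuits of equal size computationally indistinguishable (Barak et al., 2012; Jain et al., 2021). We assume such a compiler and an injective length-doubling pseudorandom generator, both secure against polynomial-size circuits.

**Theorem 4.3** (Polynomial-time learners)**.** *Under these assumptions, fix $r\ge2$ and $0<\epsilon\le1/128$. Give the learner a circuit of size $\mathrm{poly}(d)$ that implements all oracles exactly, for weights of any prescribed polynomial bit length. For every probabilistic $\mathrm{poly}(d)$-time learner using at most $d(c/\epsilon)^{r+1}$ labels, the conclusions of Theorem 4.1 hold for all sufficiently large $d$.*

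**Removing the explanation from the program.** A call returns $z$ only if its weights correlate with $z$ much more than the posterior predicts. Such weights are enough to list-decode a short seed from which $z$ can be rebuilt. An equivalent program therefore stores only a uniformly random mask and a pseudorandom image of the seed. Replacing that image by a random string leaves a program that returns only decoys. Appendix B contains the proofs.

## 5 RELATED WORK

**Explanations and multiple classes.** The across-class dimension originates with Shao et al. (2022), and Zheng et al. (2024) applied it to graph explanations. Anonymous (2027) allows arbitrary noise under sufficiency and proposes the hybrid that motivates our gate. Hu & Peale (2023) introduced mutual dimensions and the reduction to partial concepts defined where hypotheses agree, including versions for noisy labels and several classes. They do not determine the label cost of efficient learning.

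**Partial concepts.** Proposition 3.1 combines that reduction with standard one-inclusion and margin arguments. The approximate disambiguations of Alon et al. (2026) offer another route, with one more logarithm. Zou (2026) obtains the optimal agnostic rate when undefined predictions always count as errors, a benchmark that can exceed (1) under label noise. Daskalakis & Golowich (2024) learn partial classes using an oracle for the partial class itself. In our noisy setting, that oracle would optimize jointly over hypotheses and explanations.

**Computational lower bounds.** Hiding a random hypothesis among decoys that win every ERM call is also the method of Dughmi & Pour (2026), in their lower bound for fixed-marginal learning. Our decoys must in addition have small mutual dimension, which determines the exponent. Gaps between statistical and computational sample complexity go back to Decatur et al. (1999). For a single binary class, efficient ERM rules out such a gap in distribution-free agnostic learning. Here every class has efficient ERM and a gap remains. Oymak et al. (2015) found a related limitation of convex relaxations for simultaneously structured signals. The hybrid argument for Theorem 4.3 follows the wiretap construction of Ishai et al. (2023). We add a Fourier step that handles biased posteriors and all weight vectors at once.

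## 6 CONCLUSION

With unrestricted computation, label sharing needs only that some candidate explanation preserve the Bayes decision. A supplied sufficient map lets an efficient learner reach the same rate. Without one, efficient learning takes $\Theta(d/\epsilon^3)$ labels, and a gate attains this bound. The lower bounds are worst-case over classes. They leave room for better methods on particular architectures, including those that admit efficient joint optimization of the explanation and the classifier.

## REFERENCES

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Anonymous. Label sharing through sufficient graph explanations. Submission to *ICLR*, 2027.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

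B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang. On the (im)possibility of obfuscating programs. *J. ACM*, 2012.

C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? *COLT*, 2024.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 1994.

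L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023.

Y. Ishai, A. Jain, P. Lou, A. Sahai, and M. Zhandry. Computational wiretap coding from indistinguishability obfuscation. *CRYPTO*, 2023.

A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 2015.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.

X. Zheng, F. Shirani, T. Wang, S. Gao, W. Dong, W. Cheng, and D. Luo. PAC learnability under explanation-preserving graph perturbations. arXiv:2402.05039, 2024.

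L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A PROOFS OF THE UPPER BOUNDS

Fix $x=(x_1,\dots,x_n)$. A compact set $F\subseteq[-1,1]^n$ is a *consensus cover* if, for every choice of $h_j\in\mathcal C_j$, some $f\in F$ satisfies $f_i=h_1(x_i)$ whenever $h_1(x_i)=\dots=h_r(x_i)$. Its *width* is $\mathbb E_\sigma\max_{f\in F}\langle\sigma,f\rangle$. Every $F_\theta$ is a consensus cover of width $\rho(\theta)$.

### A.1 From Width to Risk

The next lemma uses the leave-one-out identity of Zou (2026) and the martingale aggregation of Aden-Ali et al. (2023) and Mathiasen et al. (2026).

**Lemma A.1.** *Suppose that, for all $m/2<n\le m$, a randomized procedure maps each $x\in\mathcal X^n$ to a consensus cover of expected width at most $\eta n$. Then some learner satisfies*

$$R(\hat q)\le R^\circ+\eta/2+C\sqrt{\log(2/\delta)/m}$$

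*with probability at least $1-\delta$. One prediction takes one run of the procedure and two linear maximizations over its output.*

*Proof.* Run the procedure on a random permutation of the graphs and undo the permutation afterward. Then $\Phi_x(y)=\mathbb E_F\max_{f\in F}\langle y,f\rangle$ is symmetric in the examples $(x_i,y_i)$. Extend $\Phi_x$ multilinearly from $\{-1,1\}^n$ to $[-1,1]^n$, and put

$$\psi_i=\int_0^1\partial_i\Phi_x(py)\,dp\in[-1,1].$$

This quantity does not depend on $y_i$. The chain rule gives

$$\sum_iy_i\psi_i=\Phi_x(y)-\Phi_x(0)\ge\Phi_x(y)-\eta n.\tag{4}$$

Let $q_n$ be $\psi_n$ computed from the first $n-1$ examples and the test graph. Let $\hat q$ be the average of $q_n$ over $m/2<n\le m$.

To sample a prediction, draw $n$, $F$, and a uniform $p\in[0,1]$. Keep each training label with probability $p$, and otherwise replace it by a uniform sign. Maximize over $F$ with test label $1$ and with test label $-1$. Output a sign whose mean is half the difference of the two values.

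For the analysis, put $Z_n=Y_nq_n(G_n)$. Given the first $n-1$ examples, its mean is $1-2R(q_n)$. Let $\mathcal G_n$ be generated by the multiset of the first $n$ examples and the sequence of later examples. These σ-fields decrease with $n$, and $Z_n$ is $\mathcal G_{n-1}$-measurable. By exchangeability and (4),

$$\mathbb E[Z_n\mid\mathcal G_n]\ge\Phi_n/n-\eta,$$

where $\Phi_n$ is $\Phi$ evaluated on the first $n$ examples. Apply Azuma's inequality forward and backward in $n$. With probability at least $1-\delta/2$,

$$1-2R(\hat q)\ge\operatorname{avg}_n\Phi_n/n-\eta-C\sqrt{\log(2/\delta)/m}.\tag{5}$$

Choose $h_j\in\mathcal C_j$ with risk within $1/(rm)$ of the infimum, and set $\omega(x)=\min_j\mu(x)h_j(x)$. Select a consensus vector for these hypotheses in each cover, and let $f^n$ be its average over the procedure's randomness. It depends only on the graphs. It satisfies $\Phi_n\ge\sum_iY_if^n_i$ and $\mu(G_i)f^n_i\ge\omega(G_i)$, because $\omega=-|\mu|$ wherever the hypotheses disagree. Hence

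$$\operatorname{avg}_n\Phi_n/n\ge\sum_{i=1}^ma_i\big(Y_i-\mu(G_i)\big)+\sum_{i=1}^mb_i\,\omega(G_i).$$

Here the $a_i$ depend only on the graphs and satisfy $|a_i|\le2/m$. The $b_i\in[0,2/m]$ are constants summing to one. Apply Hoeffding's inequality to both sums, conditioning on the graphs for the first. With probability at least $1-\delta/2$, the right side is at least $\mathbb E\omega-C\sqrt{\log(2/\delta)/m}$.

Finally, $|\mu|-\omega\le\sum_j(|\mu|-\mu h_j)$ gives $(1-\mathbb E\omega)/2\le R^\circ+1/m$. Combine these bounds with (5). □

### A.2 Proof of Proposition 3.1

For $J\subseteq[n]$, let $V_J$ be the labelings of these positions realized by every class. This family has VC dimension at most $d$. The one-inclusion predictor therefore makes at most $d$ leave-one-out mistakes on each member of $V_J$ (Haussler et al., 1994).

For a labeled set $S$ of at most $3d$ positions, define $g_S\in\{-1,1\}^n$ as follows. On $S$, copy the labels. At another position $i$, use the one-inclusion predictor on the positions of $S$ together with $i$, predicting $1$ if no labeling there extends $S$. The family $\mathcal W$ of these vectors has size at most $\sum_{l\le3d}\binom{2n}{l}\le(en/d)^{3d}$. One call per class decides membership in $V_J$, so $r(em/d)^{O(d)}$ calls determine $\mathcal W$.

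Fix $h_1,\dots,h_r$ and any distribution on the positions where they agree. If $S$ consists of $3d$ independent draws labeled by $h_1$, then $g_S$ has expected error at most $d/(3d+1)<1/3$. By the minimax theorem, some $u\in\operatorname{conv}\mathcal W$ satisfies $u_ih_1(x_i)\ge1/3$ at every agreement position.

Clipping $3\operatorname{conv}\mathcal W$ coordinatewise to $[-1,1]$ thus gives a consensus cover. As in the margin analysis of voting classifiers (Schapire et al., 1998), the convex hull adds no complexity. Contraction and the finite-class maximal inequality bound the width by $3\sqrt{2n\log|\mathcal W|}$. Lemma A.1 completes the proof. □

### A.3 A Gate of Small Width

Let $U^j$ be a random member of $\mathcal C_j$ restricted to $x$. For $I\subseteq[n]$, let $e_{ij}(I)$ be the least probability of error in guessing $U^j_i$ from $U^j_I$. It cannot increase when $I$ grows.

**Lemma A.2** (Product of prediction errors)**.** *For every $J\subseteq[n]$,*

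$$\sum_{i\in J}\prod_{j=1}^re_{ij}(J\setminus\{i\})\le d.$$

*Proof.* We first prove a weighted form of an inequality of Haussler (1995). For weights $w_i\ge0$,

$$\sum_{i\in J}w_i\,e_{ij}(J\setminus\{i\})\le\max\Big\{\sum_{i\in J'}w_i:J'\subseteq J\text{ is shattered by }\mathcal C_j\Big\}=:w^*.\tag{6}$$

Let $V$ be a set of labelings of $J$ realized by $\mathcal C_j$, viewed as a family of subsets. A down-shift in coordinate $l$ deletes $l$ from a member whenever the result is not already in the family. It preserves cardinality and creates no new shattered set.

The shift also preserves the number of cube edges in direction $l$. For another direction $i$, consider a two-dimensional face whose two $l$-lines contain $a$ and $b$ members. It has at most $\min(a,b)$ edges in direction $i$ before the shift, and exactly that many afterward. Thus no direction loses edges.

Repeated shifting ends in a downward-closed family. Each of its members is a shattered set, so the edges descending from it have total weight at most $w^*$. The edges of $V$ therefore have total weight at most $|V|w^*$.

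If $\pi$ is the law of $U^j_J$, then $e_{ij}(J\setminus\{i\})$ is the sum of $\min\{\pi(u),\pi(u')\}$ over edges $\{u,u'\}$ in direction $i$. Apply the edge bound to $V=\{u:\pi(u)>\tau\}$ and integrate over $\tau\in[0,1]$. This proves (6).

Now use (6) for $j=1$, with the product of the other errors as weights. The sum reduces to one over a set $J_1$ shattered by $\mathcal C_1$. Replacing $J$ by $J_1$ in the remaining errors can only increase them. Repeating for $j=2,\dots,r$ bounds the sum by the size of a set shattered by every class. □

**Lemma A.3.** $\min_\theta\rho(\theta)\le142\,n(d/n)^{1/(r+1)}$.

*Proof.* We have $\rho(\theta)=\max\sum_{i,j}\theta_{ij}\mathbb E[\sigma_iU_i^j]$, where the maximum ranges over conditional laws of the $U^j$ given $\sigma$. By the minimax theorem, some choice of these laws satisfies

$$\min_\theta\rho(\theta)=\sum_i\min_j\mathbb E[\sigma_iU^j_i].\tag{7}$$

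Fix it. We bound (7) by entropy chaining in the spirit of Asadi et al. (2018), stopping separately at each position. Put

$$\alpha=(r^2d/n)^{1/(r+1)},\qquad p_t=\min\{1,\,2^t\alpha^2/r^2\}.$$

Start with $A_0=[n]$ and $I_0=\emptyset$. At stage $t\ge1$, form $J_t$ by including each member of $A_{t-1}$ independently with probability $p_t$. Set

$$I_t=I_{t-1}\cup J_t,\qquad A_t=\{i\in A_{t-1}:\min_je_{ij}(I_t)>\alpha\}.$$

These sets are independent of $\sigma$ and the $U^j$, and $A_t$ is empty once $p_t=1$. For fixed sets define, with entropy $H$ in nats,

$$S_t=\sum_j\sum_{i\in A_t}e_{ij}(I_t),\qquad H_t=\sum_jH(U^j_{I_t}).$$

For $i\in A_{t-1}$, the event $i\in J_t$ is independent of $J_t\setminus\{i\}$. Conditional on earlier stages, Lemma A.2 gives

$$\mathbb E\sum_{i\in A_{t-1}}\prod_je_{ij}(I_t)\le\frac1{p_t}\,\mathbb E\sum_{i\in J_t}\prod_je_{ij}(J_t\setminus\{i\})\le\frac d{p_t}.$$

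On $A_t$, each error is at most $\alpha^{1-r}$ times this product. Consequently,

$$\mathbb ES_t\le rn2^{-t}.\tag{8}$$

This also holds when $t=0$ or $p_t=1$.

Fano's inequality gives $H(U_i^j\mid U_I^j)\le2\sqrt{e_{ij}(I)}$. By subadditivity of entropy and Cauchy–Schwarz, $\mathbb E[H_t-H_{t-1}]\le2p_t\sqrt{rn\,\mathbb ES_{t-1}}$. Summing with (8) yields

$$\mathbb EH_t\le10\,\alpha^2n\,2^{t/2}/r.\tag{9}$$

Fix the sets again. Suppose position $i$ leaves the active set at stage $\tau_i$, and choose $j=j(i)$ with $e_{ij}(I_{\tau_i})\le\alpha$. With $M_i^t=\mathbb E[U_i^j\mid U^j_{I_t}]$,

$$U_i^j=M_i^0+\sum_{t=1}^{\tau_i}(M_i^t-M_i^{t-1})+(U_i^j-M_i^{\tau_i}).$$

The first term is constant and has zero correlation with $\sigma_i$. The last has mean absolute value at most $4\alpha$. The increment at stage $t$ is a function of $U^j_{I_t}$ and has second moment at most $4e_{ij}(I_{t-1})$.

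For any discrete $V$, Pinsker's inequality and independence of the signs give

$$\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid V]\big)^2\le2\sum_iI(\sigma_i;V)\le2H(V).$$

By Cauchy–Schwarz, all increments at stage $t$ contribute at most $\sqrt{8H_tS_{t-1}}$ to $\sum_i\mathbb E[\sigma_iU_i^{j(i)}]$. Average over the sets and use (7)–(9):

$$\min_\theta\rho(\theta)\le4\alpha n+\sqrt{160}\,\alpha n\sum_{t\ge1}2^{-t/4}\le71\alpha n.$$

Finally, $r^2\le2^{r+1}$. □

*Proof of Theorem 3.2.* The set of gates has squared Euclidean diameter at most $2n$. For fresh signs $\sigma$, the $r$ maximizers in (2) give an unbiased subgradient $(\sigma_ih_j(x_i))_{i,j}$ of squared norm $rn$. Run projected stochastic gradient descent for $2rn^2$ steps with step size $1/(rn)$. The standard regret bound shows that the average iterate satisfies $\mathbb E\rho(\bar\theta)\le\min_\theta\rho(\theta)+1$. Apply Lemmas A.3 and A.1 to $F_{\bar\theta}$. □

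## B PROOFS OF THE LOWER BOUNDS

### B.1 The Classes

Let $k$ and $L$ be the largest powers of two not exceeding $d/(48r)$ and $1/(64\epsilon)$, respectively. Set

$$\gamma=\frac1{4L},\qquad m=kL^{r+1},\qquad N=64kL^{2r+2}.$$

Then $L\ge2$, $16\epsilon\le\gamma\le32\epsilon$, and $m\ge d(768\epsilon)^{-(r+1)}$. The assumption on $d$ makes $k$ larger than any required universal constant and ensures $N\le2^k$. It suffices to consider learners with $m$ labels and at most $e^{k/64}$ calls.

Index $N$ distinct graphs by $\mathcal X=[L]^{r-1}\times[N/L^{r-1}]$, in lexicographic order. A *$j$-slab* fixes coordinate $j<r$. A *cell* fixes the first $r-1$ coordinates and is an interval.

Identify $\mathcal X$ with the field $\mathbb F_N$. Let $\Xi$ consist of the functions $\chi(x)=(-1)^{\operatorname{Tr}p(x)}$ for polynomials $p$ of degree at most three. There are at most $N^4$ of them, and a uniform $p$ gives four-wise independent uniform signs.

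A *basic map* cuts $\mathcal X$ into at most $6k$ intervals and chooses $\chi\in\Xi$. The key of $x$ is its interval together with $\chi(x)$. Let $\mathcal B$ be the class of key rules of basic maps. The decoy classes are as follows.

- For $j<r$, members of $\mathcal D_j$ are arbitrary on one $j$-slab and agree with a member of $\mathcal B$ elsewhere.
- Members of $\mathcal D_r$ agree on each cell with a member of $\mathcal B$, chosen separately for each cell.

Each $\mathcal D_j$ contains $\mathcal B$ and is closed under negation. Each is also the class of key rules of an explanation family. For $j<r$, give every graph of the slab its own key and use a basic map elsewhere. For $j=r$, use the cell together with that cell's basic key.

Weighted ERM over $\mathcal B$ takes polynomial time, by enumerating $\chi$ and optimizing the intervals with dynamic programming. Enumerating slabs or treating cells separately gives polynomial-time ERM over every $\mathcal D_j$. Fix these deterministic algorithms as the *decoy oracles*.

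For $z\in\{-1,1\}^{\mathcal X}$, put $\mathcal C_j=\mathcal D_j\cup\{z,-z\}$. For $j\ge2$ this amounts to adding the binary map $z$ to the family. The *true oracles* return the decoy answer unless $z$ or $-z$ is strictly better.

Setting (a) uses these $r$ classes. Setting (b) has $r=2$, uses $\mathcal H=\mathcal C_1$, and supplies the map $T$ that cuts every cell into $k$ equal intervals.

**Lemma B.1.** *In both settings, the dimension is at most $48rk\le d$ for every $z$.*

*Proof.* On $a$ points, $\mathcal B$ realizes at most $\Pi(a)=N^4\binom{a+6k}{6k}4^{6k}$ labelings. Since $2L\le N\le2^k$, the inequality $2^a\le2L\,\Pi(a)$ implies

$$a/k\le17+6\log_2\big(e(1+a/(6k))\big),$$

and hence $a\le48k$.

Suppose $\mathcal C_j$ shatters $A$, where $j<r$ and $|A|\ge2$. Let $a_l$ count the points of $A$ outside the $l$th $j$-slab. Then

$$2^{|A|-1}\le2^{|A|}-2\le\sum_{l=1}^L2^{|A|-a_l}\Pi(a_l),$$

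so some $a_l\le48k$. A set shattered by $\mathcal C_1,\dots,\mathcal C_{r-1}$ therefore has all but $48(r-1)k$ points in one cell.

Within a cell, $\mathcal C_r$ realizes at most $\Pi(a)+2$ labelings of $a$ points, so it shatters at most $48k$ points. In setting (b), a cell contains only $k$ keys. □

### B.2 Beating the Decoys Requires a Large Deviation

Call a triple $(A,E_0,\beta)$ *regular* if $A\subseteq\mathcal X$ has at most $2kL^2$ points in each cell, $|E_0|\le k$, and

$$|\beta_x|\le\gamma\,\mathbf 1\{x\in A\}\qquad\text{for all }x\notin E_0.$$

Below, $A$ will be the sample and $\beta$ the posterior mean of $z$. For $w\in\mathbb R^{\mathcal X}$, let $M$ be the $k$th largest value of $|w_x|$ outside $E_0$. Define $\tilde w$ by setting $w$ to zero on $E_0$ and clipping it to $[-M,M]$ elsewhere.

**Lemma B.2.** *Fix a regular triple and $j\le r$. If a sign vector $z$ satisfies $\langle w,z\rangle>\max_{h\in\mathcal D_j}\langle w,h\rangle$, then $M>0$ and*

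$$\langle\tilde w,z-\beta\rangle\ge\tfrac14\sqrt k\,\|\tilde w\|_2\ge\tfrac14kM.\tag{10}$$

*Proof.* Let $E$ consist of $E_0$ and the $k$ coordinates of largest magnitude outside it. Let $u$ be $w$ with its coordinates in $E$ set to zero. Then $|E|\le2k$, $\|u\|_\infty\le M$, and $\|\tilde w\|_2^2=kM^2+\|u\|_2^2$. Put

$$V=\max_{h\in\mathcal D_j}\langle w,h\rangle-\|w_E\|_1.$$

For any partition into at most $2k$ intervals $J$,

$$\max_{h\in\mathcal B}\langle w,h\rangle\ge\|w_E\|_1+\frac1{\sqrt3}\sum_J\|u_J\|_2.\tag{11}$$

Indeed, isolating the points of $E$ adds at most $4k$ intervals. Match the sign of $w$ on $E$, and use the better of $\pm\chi$ on each $J\setminus E$. For random $\chi$, the variable $Z=\langle u_J,\chi\rangle$ has $\mathbb EZ^2=\|u_J\|_2^2$ and $\mathbb EZ^4\le3\|u_J\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|u_J\|_2/\sqrt3$, which proves (11). In particular, $V\ge0$.

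Since $\|w-\tilde w\|_1=\|w_E\|_1-kM$, the hypothesis implies

$$\langle\tilde w,z\rangle>kM+V.\tag{12}$$

This is impossible when $M=0$.

*The decoys absorb the posterior mean.* For $j<r$, match the signs of $w$ on $E$ and on the slab with the largest $\ell_1$ mass of $u$. Use the better constant elsewhere. This gives $V\ge\|u\|_1/L$.

For $j=r$, cut each cell into at most $2k$ intervals, each containing at most $L^2$ points of $A$. Apply (11) to the weights of each cell. Cauchy–Schwarz gives $V\ge\|u_A\|_1/(\sqrt3L)$.

In both cases $V\ge2\gamma\|u_A\|_1$, so

$$\langle\tilde w,\beta\rangle\le\gamma kM+\gamma\|u_A\|_1\le(kM+V)/2.\tag{13}$$

*The decoys absorb ordinary fluctuations.* If $u\ne0$, scan $\mathcal X$ and close an interval as soon as its squared $u$-mass reaches $\|u\|_2^2/k$. This creates at most $k+1$ intervals. Each has squared mass at most $\|u\|_2^2/k+M^2=\|\tilde w\|_2^2/k$. By (11),

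$$V\ge\frac{\sqrt k\,\|u\|_2^2}{\sqrt3\,\|\tilde w\|_2},$$

which also holds for $u=0$. Moreover, $kM\ge\sqrt k\,(kM^2)/\|\tilde w\|_2$. Adding gives $kM+V\ge\sqrt{k/3}\,\|\tilde w\|_2$. Subtracting (13) from (12) proves (10). □

### B.3 Proofs of Theorem 4.1 and Corollary 4.2

Draw $z$ uniformly and let $G$ be uniform on $\mathcal X$. In setting (a), take $\mu=\gamma z$. In setting (b), draw an independent uniform sign $s_t$ for each key and take

$$\mu=\frac\gamma2\,(z+s\circ T).$$

In both settings $z$ is a Bayes classifier. In (a) it is also a sufficient map. In (b), $s\circ T$ is another Bayes classifier, and $I(Y;G\mid T)\le\mathbb E\mu^2\le\gamma^2$. Thus every draw has the properties stated in the theorem.

Let $\hat Y$ be the prediction at the test graph $G$. Put $\nu=z$ in (a) and $\nu=z+s\circ T$ in (b). Averaged over the instance, the excess risk is

$$\frac\gamma2\big(1-\mathbb E[\nu(G)\hat Y]\big)\ \text{ in (a)},\qquad\frac\gamma4\big(1-\mathbb E[\nu(G)\hat Y]\big)\ \text{ in (b)}.\tag{14}$$

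**The posterior.** Let $A$ be the set of training graphs. Let $E_0$ contain $G$ and every graph sampled more than once. Define the *view* to consist of the labeled sample, $G$, the restriction $z_{E_0}$, and, in (b), the signs $s$. It determines the learner's data and $\nu(G)$.

Given the view, the coordinates of $z$ are independent. Outside $E_0$, an unsampled coordinate has mean $\beta_x=0$. A coordinate sampled with label $y$ has mean $\gamma y$ in (a), and mean $\gamma y/(2+\gamma ys_{T(x)})$ in (b). Both have magnitude at most $\gamma$.

The expected number of colliding training pairs is at most $m^2/(2N)=k/128$. Markov's inequality gives $\mathbb P\{|E_0|>k\}\le1/128$. By a Chernoff bound, some cell receives more than $2kL^2$ examples with probability at most $L^{r-1}e^{-kL^2/3}\le2^ke^{-4k/3}$. Hence $(A,E_0,\beta)$ is regular with probability at least $0.99$.

**The oracles reveal nothing.** Fix a regular view and the learner's coins, and run it with the decoy oracles. Its calls are now fixed. For each call, apply Lemma B.2 to $w$ and $-w$. Hoeffding's inequality shows that the true oracle answers differently with probability at most $2e^{-k/32}$. A union bound over $e^{k/64}$ calls, together with the irregular views, shows that the true and decoy runs differ with probability at most $0.02$.

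**The sample alone is insufficient.** In the decoy run, $\hat Y$ depends only on the sample, $G$, and independent coins. Therefore

$$\mathbb E[z(G)\hat Y]\le\mathbb P\{G\in A\}\le m/N\le0.01.$$

In (b), condition on $G$, on $z$, and on all key signs except $s_{T(G)}$. That key receives $L^2$ examples in expectation, and changing its sign moves each label mean there by $\gamma$. Bounding relative entropy by the $\chi^2$ divergence, the two sample laws have relative entropy at most $L^2\gamma^2/(1-\gamma^2)\le1/15$. Pinsker's inequality gives $\mathbb E[s_{T(G)}\hat Y]\le1/\sqrt{30}<0.19$.

Thus in both settings the decoy run satisfies

$$\mathbb E[\nu(G)\hat Y]\le0.2.\tag{15}$$

Since $|\nu|\le2$, the true run has $\mathbb E[\nu(G)\hat Y]\le0.2+4(0.02)<1/2$. By (14), some fixed instance has expected excess risk at least $\gamma/8\ge2\epsilon$. Excess risk lies in $[0,\gamma]$, so it exceeds $\gamma/16\ge\epsilon$ with probability at least $1/15$. This proves Theorem 4.1. □

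*Proof of Corollary 4.2.* With probability $1-\delta$, pooled ERM has risk at most $R^*_{\mathcal H}+3\sqrt{\kappa/2}+C\sqrt{(d+\log(1/\delta))/m}$ (Anonymous, 2027, Theorem 3.1). Integrate this tail and (3), and use the learner with the smaller bound.

An injective map gives the classical lower bound of order $\sqrt{d/m}$, which suffices if $\kappa\le d/m$. Otherwise apply Theorem 4.1(b) with $\epsilon=c'\min\{\sqrt\kappa,(d/m)^{1/3}\}$ for a small constant $c'$. Its dimension condition holds because $\epsilon\ge c'/\sqrt m$. □

### B.4 Proof of Theorem 4.3

We use the following property of Reed–Solomon codes concatenated with Hadamard codes (Guruswami & Sudan, 2000). For every $\lambda$ and $\zeta>0$, there is an $\mathbb F_2$-linear encoding $\mathrm{Enc}$ of $\lambda$-bit messages whose length $n_0$ is a power of two bounded by $\mathrm{poly}(\lambda/\zeta)$. Encoding takes $\mathrm{poly}(\lambda/\zeta)$ time. In the same time, given a sign vector $v$, one can list all messages $\xi$ with $\langle v,(-1)^{\mathrm{Enc}(\xi)}\rangle\ge\zeta n_0$.

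Decoding extends to $v\in[-1,1]^{n_0}$, since $v$ is a convex combination of its at most $n_0+1$ threshold sign vectors. It extends to any length divisible by $n_0$, by repeating the code and averaging $v$ over repetitions.

Take $\zeta=k/(32LN)=2^{-11}L^{-2r-3}$, which does not depend on $d$. Set the security parameter to $\lambda=\lfloor k^{c}\rfloor$ for a sufficiently small $c$. For large $d$ we then have such a code of length $N$. Let $g:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ be the injective generator.

Let $P_z$ be a circuit for the true oracles and $P_0$ a circuit for the decoy oracles. Pad these and the circuit $P'$ below to a common polynomial size. The learner receives an obfuscation of $P_z$. We show that, given any regular view, it is indistinguishable from an obfuscation of $P_0$.

**Representing the posterior.** A sign with mean in $[-\gamma,\gamma]$ is a mixture of signs with means $\gamma$ and $-\gamma$. Condition additionally on the mixture component at each point of $A\setminus E_0$. The triple remains regular, and now $\beta_x\in\{0,\gamma,-\gamma\}$ outside $E_0$.

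Put $\ell=\log_2(8L)$. Since $(1\pm\gamma)/2=(4L\pm1)/2^\ell$, there are functions $f_x:\mathbb F_2^\ell\to\{-1,1\}$ with mean exactly $\beta_x$. Write $\hat f_x(a)$ for their Fourier coefficients.

Identify messages with $\mathbb F_{2^\lambda}$, and choose $\omega_1,\dots,\omega_\ell$ linearly independent over $\mathbb F_2$. Draw a uniform seed $\xi$ and independent uniform masks $O_x\in\mathbb F_2^\ell$. For $x\notin E_0$, set

$$z_x=f_x\Big(O_x+\big(\mathrm{Enc}(\omega_1\xi)_x,\dots,\mathrm{Enc}(\omega_\ell\xi)_x\big)\Big).\tag{16}$$

This gives $z$ exactly its conditional law. For nonzero $a\in\mathbb F_2^\ell$, put $\omega_a=\sum_ia_i\omega_i\ne0$. Fourier expansion and linearity of the code give

$$z_x-\beta_x=\sum_{a\ne0}\hat f_x(a)(-1)^{a\cdot O_x}(-1)^{\mathrm{Enc}(\omega_a\xi)_x}.\tag{17}$$

**An equivalent program.** The circuit $P'$ stores $E_0$, $z_{E_0}$, the functions $f_x$, the masks, and a string $y\in\{0,1\}^{2\lambda}$. On input $(j,w)$ it computes $M$ and $\tilde w$. If $M=0$, it runs $P_0$. Otherwise, for every $a\ne0$, it forms

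$$v^a_x=\frac{\tilde w_x}{M}\,\hat f_x(a)(-1)^{a\cdot O_x}\in[-1,1],$$

with $v^a_x=0$ on $E_0$. It list-decodes $v^a$ and $-v^a$, and divides the resulting messages by $\omega_a$. If some candidate $\xi'$ satisfies $g(\xi')=y$, it rebuilds $z$ from $\xi'$ by (16) and runs $P_z$. Otherwise it runs $P_0$. This circuit has polynomial size.

Suppose $y=g(\xi)$. By injectivity, any accepted candidate equals $\xi$, and then $P'$ agrees with $P_z$. On any input where $P_z$ differs from $P_0$, Lemma B.2 gives $M>0$ and $|\langle\tilde w,z-\beta\rangle|\ge kM/4$. By (17), some $a\ne0$ then satisfies

$$\big|\langle v^a,(-1)^{\mathrm{Enc}(\omega_a\xi)}\rangle\big|\ge\frac{k}{4\cdot2^\ell}=\zeta N,$$

so $\xi$ is among the candidates. Hence $P'$ and $P_z$ agree on every input.

**Three replacements.** First replace the obfuscation of $P_z$ by that of $P'$ with $y=g(\xi)$, using their equivalence. The stored data depend on $\xi$ only through $y$, so pseudorandomness next allows us to replace $y$ by a uniform string. Except with probability $2^{-\lambda}$, that string is outside the range of $g$. Then $P'$ is equivalent to $P_0$, and we replace its obfuscation by one of $P_0$.

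The statistic $\nu(G)\hat Y$ is efficiently computable from the view and the circuit, because $G\in E_0$. Security against nonuniform circuits makes the change in its expectation negligible, uniformly over regular views and mixture components. Irregular views change it by at most $0.04$.

An obfuscation of $P_0$ is independent of the instance, so (15) applies to a learner receiving it. The actual learner therefore has $\mathbb E[\nu(G)\hat Y]\le0.24+o(1)<1/2$. Use (14) and fix an instance and obfuscation coins attaining the average. Both conclusions follow as in Appendix B.3. □
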